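# The Price of Constant Exploration in the Switching Bandit Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the switching bandit problem, the mean rewards may drift at every step, while the best arm stays the same within each of N unknown segments. The algorithm EXP3.R watches the constant exploration of EXP3 and resets it when the best arm appears to have changed. With a fixed gap between the arms and no knowledge of N, its regret is $O(N\sqrt{T\ln T})$. We ask whether a better detector, free to retune the exploration at each reset, could turn N into $\sqrt N$. We show that none can. Every such scheme with regret $O(\sqrt{T\ln T})$ on one segment has regret $\Omega(N\sqrt{T\ln T})$ on N segments, for $2\le N\le T^{1/2-\alpha}$. We also determine the trade-off between these two regrets and give an algorithm that attains it. The lower bound hides the switches in a harmless drift by matching moments. It implies that every algorithm that adapts optimally to N must explore in bursts.**

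## I. Introduction

In the multi-armed bandit problem, a player repeatedly picks one of K arms and observes only the reward of that arm. When the rewards are not stationary, she must keep trying arms that look bad, since one of them may have become the best. Her regret at the horizon T is the reward lost against a policy that always plays the current best arm.

Non-stationarity can be measured by the number M of periods with constant means, or by the number N of segments with a constant best arm. The second can be far smaller than the first. Allesiardo and Féraud [1] obtain a bound that depends on N alone by attaching a drift detector to EXP3 [2]. Their algorithm, EXP3.R, does not know N and has regret $O(N\sqrt{T\ln T})$ under a gap assumption.

The linear dependence on N looks easy to repair. One would count the detections and raise the exploration rate accordingly, as later detect-and-restart algorithms do [3], [4]. This paper asks whether that repair, or any other rule for resetting and retuning EXP3, can work.

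**Summary of the Contributions.** We let an arbitrary supervisor observe the whole game, reset EXP3 at any time, and choose a new exploration rate at each reset. Write $T/L$ for its worst regret on one segment, with $T^{1/3}\le L\le\sqrt T$. We show that the best possible regret on $N\ge2$ segments is of order

$$
\frac TL+\min\{NL\ln T,\;L^2\}+\sqrt{NT\ln T}. \tag{1}
$$

For each L, one algorithm attains (1) without knowing N. For any fixed $\alpha>0$ and $N\le T^{1-\alpha}$, the lower bound matches up to constants, except when $L^{1-\alpha}<N<L^{1+\alpha}$, where it matches up to a factor $T^{o(1)}$. In particular, both the factor N and the logarithm in the bound of EXP3.R are unavoidable in this architecture. The main step of the proof applies to all algorithms, and shows that adaptation requires bursts of exploration even when the best arm never changes.

## II. Previous Works

When tuned with N, EXP3.S [2] has regret $O(\sqrt{NT\ln T})$. Garivier and Moulines [5] prove an $\Omega(\sqrt T)$ lower bound by placing a change in a rarely explored window. GLR-klUCB [3] and the procedures of [4] increase their exploration after each alarm. They reach $O(\sqrt{MT\ln T})$ without knowing M, provided that the changes are far enough apart to be detected. The setting of [1] has no such condition.

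AdSwitch [6] obtains $\tilde O(\sqrt{MT})$ without this condition by replaying discarded arms at random times. Related methods reach $\tilde O(\sqrt{NT})$ with N unknown [7], [8], and Zhang [9] recently obtained this rate against any oblivious adversary. The simpler Bandit-over-Bandit approach [10], which restarts a base algorithm with new parameters, gives $\tilde O(T^{3/4}+\sqrt{NT})$ (see [9]).

Polynomial prices for not knowing N have been proved against *adaptive* adversaries [11], [12]. Our adversary is oblivious, so by [7], [8] the price in (1) comes from the way of exploring. Mendelson and Tadmor [13] give lower bounds for particular algorithms such as SW-UCB, whereas ours cover every detector. To our knowledge, no earlier result excludes a regret $\tilde O(\sqrt{NT})$ for EXP3 with resets, or shows that bursts are necessary.

We borrow several ideas. A drift can mislead a deterministic round-robin [14], and we construct one that misleads random sampling. Priors with matching moments are a classical tool in the estimation of functionals [15], [16]. The choice of a window follows [5]. Our random probes are a simple form of the replays of [6], and doubling a rate when an estimate of the regret becomes large also appears in [9].

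## III. Optimal Policy and Cumulative Regret

**Setting.** There are $K\ge2$ arms. An *environment* is a table of means $\mu^k(t)\in[0,1]$, $1\le t\le T$, fixed before the game. The rewards $x_k(t)$ are independent Bernoulli variables with these means. The arm played at round t is $k(t)$. The number of changes of the means is unrestricted. We keep the gap assumption of [1].

*Assumption 1:* For a known $\Delta\in(0,\frac12)$, at each round t some arm $k^*(t)$ satisfies $\mu^{k^*(t)}(t)\ge\mu^k(t)+\Delta$ for all $k\ne k^*(t)$.

**The optimal policy.** The optimal policy plays $k^*(t)$. A *segment* is a maximal interval on which $k^*$ is constant, and an environment with one segment is *switch-free*. For a given algorithm, we set

$$
R_N=\sup\ \mathbf E\sum_{t=1}^T\left(\mu^{k^*(t)}(t)-\mu^{k(t)}(t)\right), \tag{2}
$$

where the supremum is over environments with at most N segments that satisfy Assumption 1.

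**Notation.** We write $\mathbf E_t$ for the expectation given everything that precedes the draw of $k(t)$, and $p_k(t)$ for the corresponding probability of playing k. The positive constants $c$, $C$ and $L_0$ depend only on K and $\Delta$, and may change from line to line. We use Ville's inequality: a nonnegative supermartingale reaches x times its initial value with probability at most $1/x$.

## IV. Algorithm

We first define the family of algorithms under study. We then describe a detection test and a probing rule, which together give the member of the family that attains (1).

---
**Algorithm 1** Supervised EXP3

Before each round, the supervisor may *reset*: it sets all weights $w_k$ to 1 and chooses $\gamma\in(0,1]$. The game begins with a reset. With $\eta=\gamma/K$, the arm is drawn from

$$
p_k(t)=(1-\gamma)q_k(t)+\frac\gamma K,\qquad q_k(t)=\frac{w_k(t)}{\sum_jw_j(t)}. \tag{3}
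$$

Each weight is then multiplied by $e^{\eta\hat x_k(t)}$, where $\hat x_k(t)=x_k(t)[\![k(t)=k]\!]/p_k(t)$.

---

**The supervisor** is any randomized rule based on the past. It knows T and $\Delta$, keeps its memory across resets, and may know which earlier draws came from the uniform part of (3). EXP3.R is one example. The rounds between two resets form an *epoch*. Note that $0\le\eta\hat x_k(t)\le1$.

**The detection test** raises an alarm when the share of some arm has grown by a large factor within the epoch.

---
**Algorithm 2** Recovery()

Let $\theta=\frac4\Delta\ln(2KT)+\ln K$, and let $q'$ be the value of q after the latest update. Return true if $q'_k\ge e^\theta q_k(s)$ for some arm k and some round s of the current epoch.

---

**The EXP3.RP algorithm** adds rare *probes* to this test. A probe plays uniformly for a few rounds, identifies the best arm, and measures how much probability EXP3 was giving to the other arms. This estimates the regret due to switches that the test has missed. We set

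$$
\tau=\left\lceil 2K^2\Delta^{-2}\ln(KT)\right\rceil,\qquad A=11K^2\Delta^{-2}. \tag{4}
$$

**Algorithm 3** EXP3 with Resets and Probes

```
Parameter: real L with τ ≤ L ≤ √T
ℓ = L, D = 0, reset with γ = 1/ℓ
while rounds remain do
  with probability 1/ℓ² do                    (probe)
    p = current distribution of EXP3
    reset with γ = 1 and play τ rounds
    k̂ = arm that collected the most reward in these rounds
    D = D + ℓ²(1 − p[k̂])
    if D ≥ 8AT/ℓ and ℓ ≥ 2τ then ℓ = ℓ/2, D = 0
    reset with γ = 1/ℓ
  otherwise                                   (ordinary round)
    play one round of EXP3
    if Recovery() then reset with γ = 1/ℓ
end while
```

A *phase* is a period during which $\ell$ is constant. A probe cut short by the horizon adds nothing to D.

### A. Analysis

Lemma 1 states that a suboptimal arm is unlikely to regain weight. It is used for both the upper and the lower bounds.

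*Lemma 1:* Within one epoch and one segment with best arm $k^*$, the process $(w_k/w_{k^*})^{\Delta/2}$ is a supermartingale for each $k\neq k^*$.

*Proof 1:* One update multiplies it by $e^\xi$, where $\xi=\frac\Delta2\eta(\hat x_k-\hat x_{k^*})$ and $|\xi|\le1$. Assumption 1 gives $\mathbf E_t\xi\le-\eta\Delta^2/2$. Since $p_j\ge\eta$ for all j,

$$
\mathbf E_t\xi^2\le\frac{\Delta^2\eta^2}4\left(\frac1{p_k}+\frac1{p_{k^*}}\right)\le\frac{\eta\Delta^2}2 .
$$

The inequality $e^\xi\le1+\xi+\xi^2$ yields $\mathbf E_te^\xi\le1$. □

Lemma 2 bounds the regret of a phase in two ways.

*Lemma 2:* Consider an environment with at most N segments and a phase of EXP3.RP with parameter $\ell$. Condition on the history before the phase, and let

$$
u=T/\ell+(N-1)\ell\ln T .
$$

The expected regret of the phase and the expected final value of its counter D are both at most $Au$. If $\ell\ge2\tau$, the expected regret is also at most

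$$
\ell^2+(8A+1)T/\ell+N\tau+1. \tag{5}
$$

*Proof 2:* We have $2K\le\tau\le\ell\le T/\ell$, and in particular $\gamma\le\frac12$. We first bound the expected regret G of the ordinary rounds. As in [2],

$$
\ln\frac{q'_k}{q_k}\ge\eta\hat x_k-\eta\sum_jq_j\hat x_j-\eta^2\sum_jq_j\hat x_j^2 .
$$

Since $q_j\le2p_j$, the conditional expected regret of an ordinary round is at most

$$
3\gamma+\frac1\eta\,\mathbf E_t\ln\frac{q'_{k^*(t)}}{q_{k^*(t)}}. \tag{6}
$$

Cut the ordinary epochs at the boundaries of the segments. On each piece the logarithms telescope. Their sum is at most $\ln K$ if the piece begins an epoch. There are at most $N-1$ other pieces. On each of them the sum is at most $\theta+1$, because no alarm occurs before its last round and one update increases $\ln q_k$ by at most 1.

We now count the ordinary epochs. Let $z=\frac2\Delta\ln(2KT)$, and follow an epoch while it remains in the segment where it began. By Lemma 1, Ville's inequality and a union bound over arms and starting rounds, with probability at least $\frac12$ no ratio $w_k/w_{k^*}$ grows by a factor $e^z$ over any interval. In that case $q_{k^*}\ge e^{-z}/K$ throughout. Each $q_k=(w_k/w_{k^*})q_{k^*}$ then grows by a factor less than $Ke^{2z}=e^\theta$, and there is no alarm.

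At most N epochs reach the last round of the segment where they began. Every other epoch ends with a probe or with an alarm inside that segment. The expected number of probes is at most $T/\ell^2$, so the expected number X of ordinary epochs satisfies $X\le N+T/\ell^2+X/2$. Summing (6) gives

$$
G\le\frac{3T}\ell+K\ell\left(2\Big(N+\frac T{\ell^2}\Big)\ln K+(N-1)(\theta+1)\right)\le\frac{5K^2}\Delta u. \tag{7}
$$

The last step uses $\ell\le T/\ell$ and $2\ln K+\theta+1\le\frac{10}\Delta\ln T$. The probes add at most $\tau T/\ell^2\le T/\ell$, so the expected regret is at most $Au$.

It remains to study D. At each round t where the probing coin is tossed, let $y_t$ be the mass that the current distribution of EXP3 gives to suboptimal arms. Let $Y=\mathbf E\sum_ty_t$, summed over these rounds of the phase. The gaps lie in $[\Delta,1]$ and the coin selects an ordinary round with probability at least $\frac12$. Hence $G\le Y\le2G/\Delta$.

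The expected contribution of round t to D is the expectation of $1-p_{\hat k}$ given that a probe starts at t. If $[t,t+\tau)$ lies in one segment, Hoeffding's inequality gives

$$
P(\hat k\ne k^*(t))\le Ke^{-\tau\Delta^2/(2K^2)}\le1/T .
$$

There are at most $N\tau$ other values of t. Therefore

$$
|\mathbf ED-Y|\le N\tau+1\le2u. \tag{8}
$$

With (7), this gives $\mathbf ED\le Au$. If $\ell\ge2\tau$, the halving rule ensures $D\le8AT/\ell+\ell^2$. Then $G\le Y$ and (8), together with the cost of the probes, give (5). □

Theorem 1 adds up the phases.

*Theorem 1:* For $\tau\le L\le\sqrt T$ and all $1\le N\le T/\ln^3T$, EXP3.RP satisfies

$$
R_N\le C\left(\frac TL+\min\{(N-1)L\ln T,\;L^2\}+\sqrt{(N-1)T\ln T}\right). \tag{9}
$$

*Proof 3:* Let $V=\sqrt{(N-1)T\ln T}$. Call a phase *early* if $T/\ell<V$ and *late* otherwise.

In a late phase $u\le2T/\ell$. By Lemma 2 and Markov's inequality, another phase follows with probability at most $\frac14$, while $T/\ell$ only doubles. The first late phase has $T/\ell\le\max\{T/L,2V\}$. The late phases therefore cost at most $4A\max\{T/L,2V\}$ in total.

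Early phases exist only if $N\ge2$, and they have $u\le2(N-1)\ell\ln T$. For those with $\ell\ge2\tau$, we take the smaller of the two bounds of Lemma 2. Summing over $\ell=L,L/2,\dots$ gives at most

$$
\min\{4A(N-1)L\ln T,\;2L^2\}+2(8A+1)V+(N\tau+1)\log_2T .
$$

At most one phase has $\ell<2\tau$, and if it is early it costs at most $4AN\tau\ln T$. Finally, $N\tau\ln T\le CV$ when $2\le N\le T/\ln^3T$. □

## V. Lower Bounds

**The camouflage.** We let the mean of a suboptimal arm be redrawn at the start of each block of rounds. A player who samples this arm at most d times per block learns only the first d moments of the law of that mean. These moments do not reveal whether the arm is sometimes the best. Throughout this section,

$$
b=\frac{2e}{1/2-\Delta}.
$$

### A. Analysis

Lemma 3 provides the two laws.

*Lemma 3:* For each integer $d\ge1$, there are probability measures $\nu_0$ on $[0,\frac12-\Delta]$ and $\nu_1$ on $[0,\frac12-\Delta]\cup\{1\}$ that have the same first d moments and satisfy $\nu_1(\{1\})\ge b^{-d}$.

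*Proof 4:* Let $z_j=(\frac12-\Delta)j/d$ for $0\le j\le d$. By Lagrange interpolation, every polynomial f of degree at most d satisfies

$$
f(1)=\sum_j\lambda_jf(z_j),\qquad \lambda_j=\prod_{i\ne j}\frac{1-z_i}{z_j-z_i}.
$$

We have $\sum_j\lambda_j=1$. Since $d!\ge(d/e)^d$,

$$
\sum_j|\lambda_j|\le\left(\frac d{1/2-\Delta}\right)^d\sum_j\frac1{j!(d-j)!}\le b^d .
$$

Let $S=\sum_j\lambda_j^+=1+\sum_j\lambda_j^-$. Give $z_j$ the mass $\lambda_j^+/S$ under $\nu_0$ and the mass $\lambda_j^-/S$ under $\nu_1$, and set $\nu_1(\{1\})=1/S$. The interpolation formula says that f has the same integral under both measures. □

Fix $d\ge1$ and an integer $h\ge2d$, and divide the horizon into consecutive *blocks* of h rounds. Arm 1 has mean $\frac12$ and arms $3,\dots,K$ have mean 0. The mean of arm 2 is drawn from $\nu_0$, independently for each block and for the leftover rounds. Every resulting environment is switch-free and satisfies Assumption 1. Let $Q_0$ be the law of the game. A block contains a *burst* if arm 2 is played more than d times in it.

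Lemma 4 shows that an algorithm without bursts pays for every switch.

*Lemma 4:* Let $n\ge1$ be an integer, let I be a fixed run of $m\ge8nb^d$ consecutive blocks, and let E be the event that I contains no burst. Every algorithm satisfies

$$
R_{2n}\ge\frac{nh}4\left(Q_0(E)-\frac18\right). \tag{10}
$$

*Proof 5:* Let $Q_1$ be the law of the game when $\nu_1$ replaces $\nu_0$ in the blocks of I. Consider a complete record of plays and observed rewards. Its probability under $Q_i$ is a factor that does not depend on i, multiplied by

$$
\prod_{\text{blocks of }I}\int\mu^{s}(1-\mu)^{f}\,d\nu_i(\mu),
$$

where s and f count the successes and failures of arm 2 in the block. For a record in E we have $s+f\le d$ in each block. Lemma 3 then gives $Q_1(E)=Q_0(E)$.

Call a block *raised* if arm 2 has mean 1 in it. In an unlimited sequence of draws from $\nu_1$, the index of the n-th raised block has expectation at most $nb^d$. By Markov's inequality, I has fewer than n raised blocks with probability at most $\frac18$.

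Thus, with $Q_1$-probability at least $Q_0(E)-\frac18$, the event E holds and there are at least n raised blocks. In each of the first n, the player spends at least $h-d\ge h/2$ rounds on arms with gap at least $\frac12$. The gaps paid by the end of the n-th raised block then total at least $nh/4$.

Now modify each environment by keeping the mean of arm 2 at 1 after its n-th raised block, if there is one. The game is unchanged up to the end of that block. Every modified environment has at most 2n segments and satisfies Assumption 1. Averaging over these environments gives (10). □

We say that an algorithm is *$(\pi,W)$-steady* if the following holds on every switch-free environment with best arm 1. The expected number of rounds $t\le T-W+1$ such that $p_2(s)\le\pi$ for all $s\in[t,t+W)$ is at least $T/2$. This property is preserved when the integer W decreases. Theorem 2 applies to any steady algorithm.

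*Theorem 2:* Let an algorithm be $(\pi,W)$-steady with $W\le\pi^{-2}$. For all $N\ge2$ and all integers $d\ge1$ with $db^d\le cW$,

$$
R_N\ge c\,\min\left\{\frac{d\,N^{d/(d+1)}}\pi,\;\frac W{b^d}\right\}. \tag{11}
$$

*Proof 6:* Let $c_1=1/(9eb)$ and $c_2=c_1^2/4$, and take $c\le c_2$. Set

$$
n=\min\left\{\left\lfloor\frac N2\right\rfloor,\left\lfloor\frac{c_2W}{db^d}\right\rfloor\right\},\qquad m=\lceil8nb^d\rceil,
$$

$$
h=\left\lfloor\min\left\{\frac{c_1(d+1)}{\pi\,n^{1/(d+1)}},\;\frac W{2m}\right\}\right\rfloor .
$$

Then $n\ge1$. We also have $n^{1/(d+1)}\le\sqrt n\le c_1/(2\pi)$ and $m\le9nb^d\le9c_2W/d\le W/(4d)$. Both terms defining h are therefore at least 2d, and so is h.

Define $Q_0$ with these values of d and h. By steadiness and averaging, there is a fixed window of W rounds on which $p_2\le\pi$ throughout with $Q_0$-probability at least $\frac12$. Since $W\ge2mh$, this window contains a run I of m blocks.

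For any $d+1$ given rounds, the probability that $p_2\le\pi$ and arm 2 is played at each of them is at most $\pi^{d+1}$. So the probability that $p_2\le\pi$ throughout the window and I contains a burst is at most

$$
m\binom h{d+1}\pi^{d+1}\le9nb^d\left(\frac{eh\pi}{d+1}\right)^{d+1}\le\frac{9b^d}{(9b)^{d+1}}\le\frac18 .
$$

Hence $Q_0(E)\ge\frac38$, and Lemma 4 gives $R_N\ge nh/16$.

If $n=\lfloor N/2\rfloor$, then $n\ge N/3$ and

$$
nh\ge\frac12\min\left\{\frac{c_1d\,n^{d/(d+1)}}\pi,\;\frac W{18b^d}\right\}.
$$

Otherwise $nh\ge2dn\ge c_2Wb^{-d}$. Both cases give (11). □

Lemma 5 shows that a supervisor with small regret is steady, because it cannot afford to interrupt a low exploration rate often. For later use, we allow the first epoch to start from arbitrary positive weights, which may be random.

*Lemma 5:* Let $C_0=50\cdot10^{2/\Delta}/\Delta$ and $C_0\le L\le\sqrt T$. A supervised EXP3 with $R_1\le T/L$ is $(\pi,\lfloor\pi^{-2}\rfloor)$-steady for $\pi=C_0/L$.

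*Proof 7:* Let $\beta=10/(\Delta L)\le\frac18$ and $W=\lfloor1/(64\beta^2)\rfloor$. Then $1/(16\beta)\le W\le T/10$ and $W\ge\lfloor\pi^{-2}\rfloor$. It suffices to prove $(\pi,W)$-steadiness.

Fix a switch-free environment with best arm 1, and put

$$
y_t=1-p_1(t)=(1-\gamma)(1-q_1(t))+\gamma(1-1/K).
$$

The bound on $R_1$ gives $\mathbf E\sum_ty_t\le\beta T/10$. Call a round *typical* if $y_t\le\beta$. In expectation, at most $T/10$ rounds are not typical.

At a typical round we have $\gamma\le2\beta$ and $1-q_1\le2\beta$, so $w_2/w_1\le4\beta$. By Lemma 1 and Ville's inequality, this ratio exceeds $4\beta\cdot10^{2/\Delta}$ later in the epoch with conditional probability at most $\frac1{10}$. If it does not, then until the end of the epoch

$$
p_2\le\frac{w_2}{w_1}+\frac\gamma K\le5\beta\cdot10^{2/\Delta}=\pi .
$$

This step discards at most $T/10$ further rounds in expectation.

It remains to count the typical rounds t for which $[t,t+W)$ is not contained in the epoch of t. Each of them is among the last W rounds of an epoch with $\gamma\le2\beta$. The first epoch contributes at most $W\le T/10$ such rounds.

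Any later epoch with $\gamma\le2\beta$ starts from $q_1\le\frac12$, and each of its updates satisfies

$$
q_1'\le q_1e^{\eta\hat x_1}\le q_1+\frac{2\eta q_1}{p_1}\le q_1+4\eta\le q_1+4\beta .
$$

If this epoch has length H, then $q_1\le\frac34$, and hence $y_t\ge\frac14$, during at least $\min\{H,1/(16\beta)\}$ of its rounds. Summing over these epochs gives

$$
\mathbf E\sum\min\{H,W\}\le16\beta W\,\mathbf E\sum\min\Big\{H,\frac1{16\beta}\Big\}\le16\beta W\cdot\frac{4\beta T}{10}\le\frac T{10}.
$$

We have discarded at most $4T/10$ rounds in expectation. Every remaining round begins a window of length W on which $p_2\le\pi$. □

Theorem 3 bounds the regret of every supervisor from below.

*Theorem 3:* Every supervised EXP3 has the following two properties.

(a) If $R_1\le T/L$ with $L_0\le L\le\sqrt T$, then for all $N\ge2$ and all integers $d\ge1$ with $b^d\le L$,

$$
R_N\ge c\,\min\left\{d\,L\,N^{d/(d+1)},\;L^2b^{-d}\right\}. \tag{12}
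$$

(b) If $2\le N\le cT$, then $R_N\ge c\sqrt{NT\ln(T/N)}$, even if the supervisor knows N.

*Proof 8:* For (a), combine Lemma 5 with Theorem 2. The condition on d holds because $db^d\le L\ln L\le c\lfloor L^2/C_0^2\rfloor$ for $L\ge L_0$. The result remains valid with arbitrary initial weights.

For (b), first consider a large horizon $T'$. Take $L=\sqrt{T'/\ln T'}$ and $d=\lfloor\ln L/(2\ln b)\rfloor$. Either $R_1>T'/L$, or (a) gives $R_2\ge c\min\{dL,L^{3/2}\}$. In both cases $R_2\ge c\sqrt{T'\ln T'}$.

Now cut the horizon T into $n=\lfloor N/2\rfloor$ intervals of length $T'=\lfloor T/n\rfloor$, and choose the means one interval at a time. Once the earlier means are fixed, the algorithm acts on the next interval as a supervised EXP3 with random initial weights, the past being part of its internal randomness. Some choice with at most two segments therefore costs $c\sqrt{T'\ln T'}$ on that interval. Keep the last means for the leftover rounds. The resulting environment has at most N segments and regret at least $cn\sqrt{T'\ln T'}$. □

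In Corollary 1 we optimize the degree d.

*Corollary 1:* Fix $\alpha\in(0,1)$, let T be large enough, and let $T^{1/3}\le L\le\sqrt T$ and $2\le N\le T^{1-\alpha}$. If $N\notin(L^{1-\alpha},L^{1+\alpha})$, every supervised EXP3 with $R_1\le T/L$ satisfies

$$
R_N\ge c_\alpha\left(R_1+\min\{NL\ln T,\;L^2\}+\sqrt{NT\ln T}\right), \tag{13}
$$

where $c_\alpha>0$ depends only on $\alpha$, K and $\Delta$. For the remaining values of N, (13) holds with an additional factor $e^{-C\sqrt{\ln T}}$.

*Proof 9:* It suffices to bound $R_N$ below by each term separately. The first follows from $R_N\ge R_1$ and the third from Theorem 3(b). For the second we use (12).

If $N\le L^{1-\alpha}$, take $d=\lfloor\alpha\ln L/(2\ln b)\rfloor$. Then $N^{1/(d+1)}\le b^{2/\alpha}$ and $L^2b^{-d}\ge L^{2-\alpha/2}\ge NL\ln T$. Hence $R_N\ge c_\alpha NL\ln T$.

If $N\ge L^{1+\alpha}$, take $d=\lceil1/\alpha\rceil$. Then $N^{d/(d+1)}\ge L$, and $R_N\ge c_\alpha L^2$.

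Otherwise take $d=\lceil\sqrt{\ln L}\rceil$. Then $N^{1/(d+1)}$, $b^d$ and $\ln T$ are all at most $e^{C\sqrt{\ln T}}$. □

Corollary 2 makes no assumption on the design of the algorithm.

*Corollary 2:* Let an algorithm satisfy $R_N\le\Lambda\sqrt{NT}$ for all N, where $\Lambda\ge1$.

(a) For all integers $d\ge1$ and $2d\le h\le\sqrt T$, there is a switch-free environment in which the expected number of blocks containing a burst is at least

$$
\frac12\left\lfloor\frac h{2400\,b^d\Lambda^2}\right\rfloor. \tag{14}
$$

(b) If $\Lambda=T^{o(1)}$, there is a switch-free environment in which the distribution $p(t)$ changes at least $T^{1/2-o(1)}$ times in expectation.

*Proof 10:* For (a), let $n=\lceil256\Lambda^2T/h^2\rceil$ and $m=\lceil8nb^d\rceil\le2400\,b^d\Lambda^2T/h^2$. If a run of m blocks had no burst with $Q_0$-probability at least $\frac12$, Lemma 4 would give

$$
R_{2n}\ge3nh/32>\Lambda\sqrt{2nT}.
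$$

So each of the $\lfloor T/(mh)\rfloor$ disjoint runs contains a burst with probability at least $\frac12$. This proves (14) on average under $Q_0$, and hence for some environment.

For (b), fix $\alpha\in(0,\frac12)$. Suppose that the expected number of changes is at most $T^{1/2-\alpha}$ on every switch-free environment. Let $\pi=4\Lambda/(\Delta\sqrt T)$ and $W=\lfloor T^{1/2+\alpha}/8\rfloor$. When arm 1 is always best, in expectation at most $T/4$ rounds have $p_2(t)>\pi$. At most $T/4$ rounds in expectation begin a window of length W that contains a change or passes the horizon. The algorithm is thus $(\pi,W)$-steady, and $W\le\pi^{-2}$ for large T. Theorem 2 with $d=2$ and $N=\lceil T^\alpha\rceil$ gives $R_N\ge cT^{1/2+2\alpha/3}/\Lambda$. This exceeds $\Lambda\sqrt{NT}$ for large T, a contradiction. □

### B. Discussion

Take L of order $\sqrt{T/\ln T}$, which corresponds to the tuning of EXP3.R. Theorem 1 and Corollary 1 show that the best regret is $\Theta(N\sqrt{T\ln T})$ for $2\le N\le T^{1/2-\alpha}$. For N of order $T^{1/2+\alpha}$ it is already $\Omega(T/\ln T)$, while the algorithms of [7], [8] have regret $\tilde O(T^{3/4+\alpha/2})$. Counting alarms cannot help, since records without bursts are exactly as likely with the switches as without them.

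At the other end, $L=T^{1/3}$ gives $O(T^{2/3}+\sqrt{NT\ln T})$ without knowledge of N. The exponent 2/3 cannot be lowered. Indeed, suppose that $R_1\le T^{2/3-\delta}$ for a small $\delta>0$, and take $L=T^{1/3+\delta}$ and $N=\lceil L^{1+\delta}\rceil$. Corollary 1 gives $R_N=\Omega(T^{2/3+2\delta})$, which is polynomially larger than $T^{2/3}+\sqrt{NT}$.

Corollary 2 applies in particular to [7], [8], [9]. In a switch-free environment, these algorithms play a suboptimal arm at most once every $T^{1/2-o(1)}$ rounds on average. Yet for any fixed d and $\alpha\in(0,\frac12)$, some such environment makes them play it more than d times within a block of $T^{1/2-\alpha}$ rounds, on at least $T^{1/2-\alpha-o(1)}$ occasions in expectation. For $d>1/\alpha$, independent exploration at the same average rate would, with high probability, never do so.

## VI. Conclusion

No detector and no retuning at resets improves the $N\sqrt{T\ln T}$ regret of EXP3.R without a larger regret when the best arm never changes. EXP3.RP attains the resulting trade-off, and algorithms that avoid it must explore in bursts. Two points remain open. Our bounds differ by a factor $e^{O(\sqrt{\ln T})}$ when N is close to L, and we have not determined the optimal dependence on K and $\Delta$.
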